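# Black-Box Inference with Nonlinear Generative Models: The Query Hierarchy of Polynomial Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ uniform binary labels observed, at fixed load and positive Gaussian noise, through a Gaussian random field with polynomial covariance. A learner with unlimited computation may evaluate the field at adaptively chosen points. For every integer $\ell\ge1$, we obtain an overlap $m_\ell$ from the replica free energy by replacing the covariance with its Taylor polynomial of degree $\ell$. No learner exceeds $m_\ell$ with $o(K^{\ell+1})$ queries. Conversely, $O(K^\ell)$ queries approach $m_\ell$, given arbitrarily weak side information. If the field has a linear term, side information is unnecessary outside a countable set of loads.

At loads up to $1.44$, the value $m_1$ is the state-evolution prediction for approximate message passing, so no learner beats that prediction with $o(K^2)$ queries. A pure field of order $\lambda\ge3$ leaks information at rate zero to every learner with $o(K^\lambda)$ queries, although $O(K^\lambda)$ queries determine the whole field.

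**Index Terms:** Nonlinear generative models, Gaussian random fields, query complexity, algorithmic gap, secure learning.

## I. Introduction

The limits of Bayesian inference from random linear observations are well understood [11], [12]. Nonlinear random models were proposed for coding by Sourlas [2] and for encryption by Fyodorov [3]. Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes [1] analyzed inference from a general Gaussian field by the replica method. In their solution, the global minimum of a free energy gives the optimal overlap, while approximate message passing (AMP) stops at the first local minimum. For pure fields of order at least three, that local minimum is at zero.

The authors of [1] read this discrepancy as computational hardness. Their evidence is the optimality of AMP within a restricted class of iterations in other models [4]. It leaves open whether a better method closes the gap, and at what cost.

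We answer these questions when the generative model is a black box and cost is the number of evaluations. The optimal overlap turns out to be a staircase in the exponent of the query budget, with steps only at integers.

### A. Contributions and Tools

For binary labels, polynomial covariance, fixed load and positive noise, we prove the following.

- With $o(K^{\ell+1})$ adaptive queries the overlap is at most an explicit number $m_\ell$. With weak side information, $O(K^\ell)$ queries in a bounded number of rounds approach it.
- At loads up to $1.44$, $m_1$ equals the state-evolution value of AMP.
- For a pure field of order $\lambda\ge3$, any positive overlap or leakage rate requires $\Omega(K^\lambda)$ queries.

These results concern queries. The lower bounds use no hardness conjecture, and the learners that attain them need not run in polynomial time.

The proof shows that the free energy of an arbitrary adaptive transcript obeys a Hamilton–Jacobi inequality. It also shows that $o(K^{\ell+1})$ queries see only the Taylor expansion of order $\ell$ around the current estimate. We build on filtering identities [16]–[18], adaptive interpolation [13], the Hamilton–Jacobi approach to inference [14], [15], pinning [19], [20], and the use of Marton's inequality to approximate by product measures [21], [22].

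### B. Notation

Logarithms are natural, and $\langle\mathbf x;\mathbf x'\rangle=\mathbf x^{\mathsf T}\mathbf x'/K$. The projection of $\mathbf x$ on a subspace $U$ is $\mathbf x_U$. Inequalities between vectors are coordinatewise. The symbols $o_P$ and $O_P$ refer to probability as $K\to\infty$.

## II. Statement of the Problem

Let $\mathbf s$ be uniform on $\{\pm1\}^K$. Let $\Phi(u)=\sum_{j=1}^\lambda c_ju^j$ with $c_j\ge0$ and $\Phi(1)=1$. The observation is
$$\mathbf y=\mathcal V(\mathbf s)+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N).$$
The $N$ entries of $\mathcal V$ are independent centered Gaussian fields with covariance $\Phi(\langle\mathbf x;\mathbf x'\rangle)$. We fix $\sigma>0$, put $v_0=1+\sigma^2$, and let $K/N\to R\in(0,\infty)$, the *load*.

Equivalently, $\mathcal V(\mathbf x)=\mathbf J\phi(\mathbf x)$, where
$$\phi(\mathbf x)=\big(\sqrt{c_j}\,(\mathbf x/\sqrt K)^{\otimes j}\big)_{j:\,c_j>0}$$
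lies in a sum $\mathbb H$ of spaces of symmetric tensors, and $\mathbf J:\mathbb H\to\mathbb R^N$ is a standard Gaussian matrix.

### A. Black-Box Inference

**Definition 1 (Learner).** A learner knows $\mathbf y$, $\Phi$ and $\sigma$. It chooses points $\mathbf x_1,\dots,\mathbf x_Q\in\mathbb R^K$ one at a time and receives each $\mathcal V(\mathbf x_i)$ exactly. It then outputs $\hat{\mathbf s}\in\mathbb R^K$. Each choice is an arbitrary randomized function of the past. Everything it has seen is its *transcript* $\mathcal T$.

**Definition 2 (Pilot).** A pilot of strength $\epsilon$ is an additional observation $\mathbf z_\epsilon\sim\mathcal N(\epsilon\mathbf s,\epsilon\mathbf I_K)$.

Performance is measured by the overlap
$$\mathrm{ov}(\hat{\mathbf s})=\langle\mathbf s;\hat{\mathbf s}\rangle^2/\langle\hat{\mathbf s};\hat{\mathbf s}\rangle,\qquad \mathrm{ov}(\mathbf 0)=0.$$
By polynomial interpolation, a Jacobian of $\mathcal V$ costs $O(K)$ queries. A budget of $o(K^2)$ therefore covers every gradient-based method with $o(K)$ iterations.

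### B. Some Earlier Studies

The closest results are those of Celentano, Montanari and Wu [4] and Montanari and Wu [5]. They prove that AMP is optimal among first-order methods with a bounded number of iterations, in generalized linear and low-rank models.

Adaptive query lower bounds are known for principal components [6] and linear regression [7]. Statistical-query bounds are known for tensor PCA [8]. Montanari and Subag [9] study Lipschitz algorithms for Gaussian equations without a planted solution. Zhou and Suzuki [10] treat queries to a Gaussian polynomial as linear measurements of its tensor, in lower bounds for sampling. To our knowledge, none of these works determines the optimal estimation error under a polynomial budget of adaptive queries.

## III. The Truncated Free Energy

### A. The Variational Problem

Let $\mu(t)=\mathbb E\tanh(t+\sqrt t Z)$ with $Z\sim\mathcal N(0,1)$, and let $\gamma:[0,1)\to[0,\infty)$ be its inverse. It is standard that $\mu'(t)=\mathbb E\,\mathrm{sech}^4(t+\sqrt tZ)$. Hence $\gamma(u)\ge u$ and $\gamma(u)\sim u$ at zero. Moreover, $\gamma$ is analytic on $(0,1)$ and diverges at one. Define
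$$\psi(u)=\int_0^u\gamma(z)\,dz,\qquad g(z)=-\frac1R\log(v_0-z).$$
The I-MMSE relation [17] gives $\psi(1)=2\log2$.

Fix an integer $\ell\ge1$. For $a\in[0,1]$, set $\Phi_a(u)=\Phi(u)$ for $u\le a$, and
$$\Phi_a(u)=\sum_{i=0}^{\ell}\frac{\Phi^{(i)}(a)}{i!}(u-a)^i\qquad\text{for }u\ge a.$$
For $a\le a^+$, Taylor's formula gives
$$\Phi_{a^+}(u)-\Phi_a(u)=\frac1{\ell!}\int_a^{a^+}\Phi^{(\ell+1)}(z)\,(u-z)_+^\ell\,dz.\tag{1}$$
Thus each $\Phi_a$, and each difference (1), is nonnegative, nondecreasing, convex and continuously differentiable on $[0,1]$.

The *truncated free energy* is
$$\mathcal L_a(u)=\psi(u)-g(\Phi_a(u)),\qquad \mathcal L=\mathcal L_1 .$$
The stationary points of $\mathcal L$ are the fixed points of [1, Corollary 1]. At these points, $\frac R2\mathcal L-\log\sigma$ is the information rate computed there.

**Definition 3 (Trap).** For $\epsilon>0$, a point $a\in[0,1]$ is an $\epsilon$-trap if
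$$\mathcal L_a(u)\ge\mathcal L(a)+\epsilon(u-a)\qquad\text{for all }u\in[a,1].$$
Let $\bar a(\epsilon)$ be the smallest $\epsilon$-trap, and put $m_\ell=\lim_{\epsilon\downarrow0}\bar a(\epsilon)$.

The function $\bar a$ is nondecreasing, and an $\epsilon$-trap $a<1$ satisfies $\mathcal L'(a)\ge\epsilon$. Since $\mathcal L'(0)\le0$ and $\gamma$ diverges at one, $0<\bar a(\epsilon)<1$. The number $m_\ell$ is nondecreasing in $\ell$ and nonincreasing in $R$.

### B. Main Results

Both theorems hold for every $\ell\ge1$ in the setting of Section II.

**Theorem 1 (Converse).** *For every $\zeta>0$ there is $\epsilon>0$ such that every sequence of learners with $o(K^{\ell+1})$ queries and a pilot of strength at most $\epsilon$ satisfies*
$$\Pr\{\mathrm{ov}(\hat{\mathbf s})>m_\ell+\zeta\}\to0$$
*and*
$$\limsup_{K\to\infty}\frac{I(\mathbf s;\mathcal T)}N\le\frac R2\psi(m_\ell)+\frac12\log\frac{v_0-\Phi(m_\ell)}{v_0-\Phi_{m_\ell}(1)}+\zeta.\tag{2}$$
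*In particular, without a pilot both bounds hold for all $\zeta>0$.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Achievability).** *For all $\epsilon,\zeta>0$, there is a learner with a pilot of strength $\epsilon$ that makes $O(K^\ell)$ queries in $O(1)$ rounds and satisfies*
$$\Pr\{\mathrm{ov}(\hat{\mathbf s})\ge m_\ell-\zeta\}\to1.$$
*If $c_1>0$, the same holds without a pilot for all but countably many $R$.*

*Proof.* See Appendix C. ∎

This learner reads the Taylor expansion of order $\ell$ along the span of its earlier estimates, computes the posterior mean, and repeats. For $\ell\ge\lambda$ it reads the whole field, so $m_\lambda$ is the Bayes-optimal overlap with a vanishing pilot.

## IV. Linear Models versus Nonlinear Models

### A. Linearized Models and Message Passing

A linear field is determined by $K$ queries. For a nonlinear field, the level $\ell=1$ describes what repeated linearization can achieve.

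Put $m_{\rm AMP}=\inf\{u:\mathcal L'(u)>0\}$. This is the limit, as $\epsilon\downarrow0$, of the fixed point reached from zero by the state evolution
$$u\leftarrow\mu\Big(\epsilon+\frac{\Phi'(u)}{R\,(v_0-\Phi(u))}\Big).$$

**Corollary 1.** *If $R\le1.44$, then $m_1=m_{\rm AMP}$.*

*Proof.* Traps below one have $\mathcal L'>0$, so $m_1\ge m_{\rm AMP}$. Conversely, suppose $\mathcal L'(a)>0$. For $u\ge a$,
$$\mathcal L_a'(u)=\gamma(u)-\frac1{D(u)},\qquad D(u)=R\,\frac{v_0-\Phi(a)}{\Phi'(a)}-R(u-a).$$
The function $D-1/\gamma$ is positive at $a$ and has derivative $-R+1/(\gamma^2\mu'(\gamma))$. If this derivative is nonnegative, then $\mathcal L_a'$ is positive on $[a,1)$ and diverges at one, so $a$ is a trap.

It remains to show $t^2\mu'(t)<1/1.44$. A change of measure gives
$$\mu'(t)=e^{-t/2}\,\mathbb E\,\mathrm{sech}^3(\sqrt tZ).$$
The density $\frac2\pi\mathrm{sech}^3$ has second moment $\pi^2/4-2$ and fourth moment $5\pi^4/16-3\pi^2$. Using $e^{-z}\le\min\{1,1-z+z^2/2\}$, we get
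$$t^2\mu'(t)\le\sqrt{\pi/8}\;t^{3/2}e^{-t/2}\,\min\Big\{1,\;1-\frac{0.233}t+\frac{0.104}{t^2}\Big\}.$$
This is below $0.66$ outside $[2,4.5]$, and below $0.7266\cdot0.9534<0.693$ inside. ∎

### B. Quadratic Generative Model

**Corollary 2.** *Let $\Phi(u)=u^2$ and $R_{\rm Th}=2/(1+\sigma^2)$. Then $m_1=0$ for $R>R_{\rm Th}$, and $m_1>0$ for $R<R_{\rm Th}$.*

*Proof.* If $R>R_{\rm Th}$, then for small $a>0$ and all $u\ge a$,
$$\mathcal L_a'(u)\ge a-\frac{2a}{R(v_0-2a)}>0,$$
so $a$ is a trap. If $R<R_{\rm Th}$, then $\mathcal L'<0$ just to the right of zero. ∎

For $\sigma^2=0.1$, the numerical results of [1] place the jump of the AMP overlap at $R_{\rm Alg}\approx1.38$ and that of the optimal overlap near $1.73$. Since $1.38<1.44$, the former threshold binds all learners with $o(K^2)$ queries.

### C. Higher-Order Generative Models

**Corollary 3.** *Suppose $c_1=c_2=0$, and define*
$$R_\ell=\max_{0<u\le1}\frac{-\log\big(1-v_0^{-1}\sum_{j\le\ell}c_ju^j\big)}{\psi(u)}.$$
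*Then $m_\ell=0$ for $R>R_\ell$, and $m_\ell>0$ for $R<R_\ell$.*

*Proof.* If $R<R_\ell$, then $\mathcal L_0(u)<\mathcal L(0)$ for some $u$. By continuity, no small $a$ is a trap.

Let $R>R_\ell$. There is $u_0>0$ such that $\mathcal L_a'(u)\ge\mathcal L'(u)\ge u/2$ for $a\le u\le u_0$. On $[u_0,1]$, the function $\mathcal L_0-\mathcal L(0)$ is bounded away from zero, and $\mathcal L_a\to\mathcal L_0$ uniformly as $a\downarrow0$. Hence every small $a>0$ is a trap. ∎

The threshold $R_\ell$ increases strictly whenever $c_\ell>0$. Each order present in such a field is therefore, with a weak pilot, the exact query exponent of weak recovery on an interval of loads.

## V. Comments on Secure Learning

It is proposed in [1] that strictly nonlinear models are secure without a secrecy code. Against a black-box eavesdropper this holds at any fixed positive noise level.

**Corollary 4.** *Let $\Phi(u)=u^\lambda$ with $\lambda\ge3$, and let $R,\sigma>0$. Every learner without a pilot that makes $o(K^\lambda)$ queries has $\mathrm{ov}(\hat{\mathbf s})=o_P(1)$ and $I(\mathbf s;\mathcal T)=o(N)$.*

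*Proof.* Take $\ell=\lambda-1$. Then $R_\ell=0$, so $m_\ell=0$. Also $\Phi_0=0$. Apply Theorem 1. ∎

Since $O(K^\lambda)$ queries reveal every coefficient, partial inversion costs as many queries, in order of magnitude, as copying the model. In contrast, a receiver that holds the coefficients and a weak pilot has positive overlap at every load below $R_\lambda$. Taking $u=1$ shows that $R_\lambda$ is at least the channel capacity in bits.

## VI. Conclusions and Final Remarks

The algorithmic gap of [1] has an exact black-box counterpart: each additional power of $K$ in the query budget buys one more Taylor coefficient of the covariance. We have not determined the constants at budgets of exact order $K^\ell$. The results also give no superpolynomial running-time bound for a learner that holds the coefficients.

## Appendix A: The Free Energy of a Transcript

### A. Scanning the Field

Realize $\mathbf J$ as the value at time one of a matrix Brownian motion $\mathbf J(\cdot)$. A *scan* is a predictable, piecewise constant choice of unit vectors $\mathbf e_t\in\mathbb H$. Any two of them are equal or orthogonal, and each is used for total time at most one. While $\mathbf e_t=\mathbf e$, the observed process $\mathbf o_t$ follows the next increments of $\mathbf J(\cdot)\mathbf e$. A query at $\mathbf x$ is answered by scanning, for unit time, the direction of the part of $\phi(\mathbf x)$ orthogonal to the earlier directions.

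Put
$$\alpha_t=\mathbf e_t^{\mathsf T}\phi(\mathbf s),\qquad v_t=v_0-\int_0^t\alpha^2\ \ge\sigma^2,\qquad\boldsymbol\rho_t=\mathbf y-\int_0^t\alpha\,d\mathbf o .$$
Given $\mathbf s$ and the past, the unscanned increments and $\mathbf w$ are independent Gaussians conditioned only on their contribution to $\mathbf y$ being $\boldsymbol\rho_t$. Hence, with $\boldsymbol\eta_t=\boldsymbol\rho_t/v_t$ and $\nu=0$,
$$d\mathbf o_t=\alpha_t\boldsymbol\eta_t\,dt+d\boldsymbol\beta_t,\qquad d\boldsymbol\eta_t=-\frac{\alpha_t}{v_t-\nu}\,d\boldsymbol\beta_t,\tag{3}$$
where $\boldsymbol\beta$ is a Brownian motion.

Time change and time inversion give a Brownian motion $\mathbf r$, independent of $\mathbf s$, with $\boldsymbol\rho_t=\mathbf r_{v_t}$. Given $\mathbf s$ and the past at time $t$, the path of $\mathbf r$ on $[0,v_t]$ is a Brownian bridge. If $\mathbf r_{[0,\nu]}$ is also revealed, Gaussian conditioning shows that (3) holds, as long as $v_t>\nu$, with
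$$\boldsymbol\eta_t=(\boldsymbol\rho_t-\mathbf r_\nu)/(v_t-\nu).$$

We extend the pilot to a process $\mathbf z_\tau$, equal to $\tau\mathbf s$ plus an independent Brownian motion.

### B. Hints and Checkpoints

For the analysis we add three kinds of *hints* to the transcript.

1. *Announcements.* After each $1/K$ units of scan time, $v_t$ is announced to precision $K^{-1/2}$. This sequence is monotone and has polynomial length, so its entropy is $O(\sqrt K\log K)$.
2. *Perturbations.* At a bounded number of stopping times, called *checkpoints*, we reveal $\vartheta$, uniform on $[0,K^{-1/2}]$, and $\sqrt\vartheta\,(\mathbf s,\boldsymbol\rho_t)$ plus standard Gaussian noise. Each perturbation carries $O(\sqrt K)$ information.
3. *Pins.* In Appendix D only, we reveal $o(K)$ labels a bounded number of times.

Hints are generated from $\mathbf s$, the past and fresh randomness, so (3) and the bridge property are unaffected. Their total information density is $o_P(K)$.

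Consider a checkpoint with remaining variance $v$. Let $x=(\nu,\tau)$, where $0\le\nu<v$ and $\tau$ is at least the pilot time used so far. Let $\pi$ be the posterior of $\mathbf s$ given the transcript, $\mathbf r_{[0,\nu]}$ and $\mathbf z_{[0,\tau]}$. In this appendix hats denote posterior means, and *replicas* $\mathbf s^1,\mathbf s^2,\dots$ are independent samples from $\pi$. Define
$$f(x)=-\frac2K\log\pi(\mathbf s)-2\log2+\tau-\frac1R\log(v-\nu),\tag{4}$$
$$G(x)=(\omega,m)=\big(\|\hat{\boldsymbol\eta}\|^2/K,\ \|\hat{\mathbf s}\|^2/K\big).$$

For a subspace $U\subset\mathbb R^K$, let $\Pi_U$ project $\mathbb H$ onto the monomials with at most $\ell$ factors from $U^\perp$. These projectors increase with $U$. For bounded $\dim U$, the rank of $\Pi_U$ is $O(K^\ell)$. Moreover, $\mathbf J\Pi_U$ can be read with $O(K^\ell)$ queries, because each coefficient is found by interpolation in at most $\dim U+\ell$ variables.

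The binomial theorem gives
$$\phi(\mathbf x)^{\mathsf T}\Pi_U\phi(\mathbf x')=\sum_{i\le\ell}\frac{\Phi^{(i)}(p)}{i!}\big(\langle\mathbf x;\mathbf x'\rangle-p\big)^i,\qquad p=\langle\mathbf x_U;\mathbf x'_U\rangle.\tag{5}$$
We write $a=\|\mathbf s_U\|^2/K$, so that $\|\Pi_U\phi(\mathbf s)\|^2=\Phi_a(1)$.

The next two lemmas hold up to $o_P(1)$, on the event that the remaining variances exceed the values of $\nu$ involved by a fixed $\theta>0$.

**Lemma 1 (Concentration).** *At a checkpoint, $\langle\mathbf s^1;\mathbf s^2\rangle=m$ and $\langle\boldsymbol\eta^1;\boldsymbol\eta^2\rangle=\omega$. In a normalized inner product with an observed vector of norm $O_P(\sqrt K)$, one may replace $\mathbf s$ and $\boldsymbol\eta$ by their posterior means. If $U$ is observed and has bounded dimension, then*
$$a\le m,\qquad \phi(\mathbf s^1)^{\mathsf T}\Pi_U\phi(\mathbf s^2)=\Phi_a(m).$$

*Proof.* Let $\mathbf C$ be the posterior covariance of $(\mathbf s,\boldsymbol\rho)$. In a Gaussian channel, $\frac d{d\vartheta}\mathbb E\operatorname{tr}\mathbf C=-\mathbb E\|\mathbf C\|_F^2$ [18]. Averaging over $\vartheta$ gives $\mathbb E\|\mathbf C\|_F^2=O(K^{3/2})$.

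Since $v$ is known up to $o(1)$, the first two assertions follow from Chebyshev's inequality. Also $\|\mathbf s_U-\hat{\mathbf s}_U\|^2=o_P(K)$, so the last follows from (5). ∎

A superscript $+$ refers to a later checkpoint.

**Lemma 2 (Increments).**

(a) *We have $m\le1$ and $\omega\le1/(R(v-\nu))$. For $x\le\tilde x$, we have $G(x)\le G(\tilde x)$ and*
$$G(x)^{\mathsf T}(\tilde x-x)\le f(\tilde x)-f(x)\le G(\tilde x)^{\mathsf T}(\tilde x-x).$$

(b) *At every $x$, $\ 0\le f^+-f\le\frac1R\log\frac{v-\nu}{v^+-\nu}$.*

(c) *Let $U\subset U^+$ have bounded dimension and be observed at the later checkpoint. Put $\Delta=\Pi_{U^+}-\Pi_U$ and $k=\Phi_{a^+}-\Phi_a$. Suppose every direction scanned between the checkpoints is scanned for time at most $h$, and lies in the range of a projector $P$ with $\|P(I-\Delta)\phi(\mathbf s)\|=o_P(1)$. Then*
$$f^+-f\le h\,\omega^+k(m^+).$$

(d) *If $U$ and $U^+$ are observed at the earlier checkpoint, and the scan uses an orthonormal basis of the range of $\Delta$ for time $h$ each, then*
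$$f^+-f\ge h\,\omega\,k(m).$$

*In (c) and (d), one may also replace $\Pi_U$ and $\Phi_a$ by zero.*

*Proof.* Stop the scan at the first announcement below $\nu+\theta/2$. This changes nothing on the event considered. Write $\simeq$ for equality up to $o_P(K)$.

Let $\mathbf b_t$ be the posterior mean of the drift $\alpha_t\boldsymbol\eta_t$, and put $S=\int\|\mathbf b_t\|^2dt$. Then $\mathbb ES=O(K)$, and $\mathbf o-\int\mathbf b$ is a Brownian motion in the observed filtration. For any observed predictable $\boldsymbol\xi$ with $\int\|\boldsymbol\xi\|^2=O_P(K)$,
$$\int\boldsymbol\xi_t^{\mathsf T}\mathbf b_t\,dt\simeq\int\boldsymbol\xi_t^{\mathsf T}d\mathbf o_t\simeq\int\alpha_t\boldsymbol\xi_t^{\mathsf T}\boldsymbol\eta_t\,dt\simeq\int\alpha_t\boldsymbol\xi_t^{\mathsf T}\boldsymbol\eta^+dt.\tag{6}$$
Indeed, each difference is a stochastic integral with quadratic variation $O_P(K)$. The last one is $\int(\int_0^t\alpha\boldsymbol\xi)^{\mathsf T}d\boldsymbol\eta_t$, which is controlled by (3) and $\int\alpha^2\le1$.

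Since $\mathbf r$ is a Brownian motion, $\|\boldsymbol\eta_t\|^2\simeq N/(v_t-\nu)$ uniformly in $t$. Girsanov's formula and (6) with $\boldsymbol\xi=\mathbf b$ give
$$2\log\frac{\pi^+(\mathbf s)}{\pi(\mathbf s)}\simeq\int\|\alpha_t\boldsymbol\eta_t-\mathbf b_t\|^2dt\simeq N\log\frac{v-\nu}{v^+-\nu}-S.$$
Thus $K(f^+-f)\simeq S$, and (b) follows.

For (c), put $\mathbf M=\int\mathbf b_t\mathbf e_t^{\mathsf T}dt$. Orthogonality of the directions gives $\|\mathbf M\|_F^2\le hS$, and $\mathbf M=\mathbf MP$. By (6),
$$S\simeq(\boldsymbol\eta^+)^{\mathsf T}\mathbf M\Delta\phi(\mathbf s).$$
Here $S$, $\mathbf M$ and $\Delta$ are observed at the later checkpoint, so the same relation holds for each replica there. Average it over $j$ replicas, and apply Cauchy–Schwarz and Lemma 1:
$$S\le\sqrt{hS}\,\sqrt{K\big(\omega^+k(m^+)+C/j\big)}+o_P(K).$$
Letting $j\to\infty$ proves (c).

For (d), take $\boldsymbol\xi_t=(\mathbf e_t^{\mathsf T}\hat\phi)\,\hat{\boldsymbol\eta}$, with both means taken at the earlier checkpoint. By (3), $\hat{\boldsymbol\eta}^{\mathsf T}\boldsymbol\eta^+\simeq\hat{\boldsymbol\eta}^{\mathsf T}\boldsymbol\eta$. Lemma 1 and (6) then give
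$$\int\boldsymbol\xi^{\mathsf T}\mathbf b\simeq Kh\,\omega k(m)\simeq\int\|\boldsymbol\xi\|^2,$$
and Cauchy–Schwarz proves (d).

For (a), raising $\nu$ is a scan of the form (3) with $\alpha=1$. Raising $\tau$ is a scan with the constant drift $\mathbf s$. We have
$$\|\hat{\boldsymbol\eta}(x)\|^2\simeq\hat{\boldsymbol\eta}(x)^{\mathsf T}\boldsymbol\eta(x)\simeq\hat{\boldsymbol\eta}(x)^{\mathsf T}\boldsymbol\eta(\tilde x)\simeq\hat{\boldsymbol\eta}(x)^{\mathsf T}\hat{\boldsymbol\eta}(\tilde x).$$
This gives the bound on $\omega$ and its monotonicity. The same argument applies to $m$. The proofs of (c) and (d), with $k=1$, give the two inequalities for one coordinate at a time. Monotonicity of $G$ combines them. ∎

### C. Passing to the Limit

Fix a countable dense grid of points $x$, including the finitely many points singled out below. Every subsequence has a further subsequence on which all variables $v,a,f(x),G(x)$ and the overlaps of the estimates converge jointly in law in the extended real line. From now on we argue about such a limit. There, Lemma 2 and the inequality $a\le m$ hold exactly, almost surely, on $\{\nu<v\}$. A closed inequality valid in every such limit holds up to $o_P(1)$.

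By (a), $f$ extends to a locally Lipschitz function. Off the grid, define $G$ as its limit from the upper right. Parts (b)–(d) and the lower bound in (a) persist, and $\nabla f=G$ almost everywhere.

Put $F(\tau)=\max_u\{\tau u-\psi(u)\}=\int_0^\tau\mu$. Before any scan, $(\mathbf y,\mathbf r)$ is independent of $\mathbf s$. The law of large numbers and the I-MMSE relation then give $f=F(\tau)+g(\nu)$. By (b), at all later checkpoints,
$$f(x)\le F(\tau)-\frac1R\log(v-\nu).\tag{7}$$

## Appendix B: Comparison with the Truncated Formula

For continuous nondecreasing $\Psi:[0,1]\to[0,1]$, define
$$\mathcal U_\Psi(\nu,\tau)=\max_{0\le u\le1}\{\tau u-\psi(u)+g(\nu+\Psi(u))\}.$$
Fix $0<\theta<\sigma^2/2$ and an integer $n$. Let $\Omega_\Psi$ consist of the admissible $x$ with $\nu<v_0-\theta-\Psi(1)$. On this set define
$$\mathcal S_\Psi(x)=\frac1n\log\sum_{u\in\{0,1/n,\dots,1\}}e^{\,n[\tau u-\psi(u)+g(\nu+\theta+\Psi(u))]}.$$
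Rounding $u$ upward shows that, for some $e_n\to0$ independent of $\Psi$ and $x$,
$$\mathcal U_\Psi(x)-e_n\le\mathcal S_\Psi(x)\le\mathcal U_\Psi(\nu+\theta,\tau)+e_n.\tag{8}$$

**Lemma 3 (Comparison).** *Let $k\ge0$ be continuous, nondecreasing and convex, with $\Psi^+=\Psi+k\le1$. Suppose that*

- *$f\le\mathcal S_\Psi+e$ on $\Omega_\Psi$, for some $e\ge0$;*
- *$f^+\le f+\omega^+k(m^+)$ on $\Omega_{\Psi^+}$;*
- *$v^+\ge v_0-\Psi^+(1)-\theta/2$.*

*Then $f^+\le\mathcal S_{\Psi^+}+e+Ck(1)^2$ on $\Omega_{\Psi^+}$, where $C=C(\theta,n,R)$.*

*Proof.* Put $d=v_0-\theta-\Psi^+(1)-\nu$. By (7) and the term $u=1$ of the sum,
$$f^+-\mathcal S_{\Psi^+}\le\big[F(\tau)-\tau+\psi(1)\big]-\frac1R\log\Big(1+\frac\theta{2d}\Big).$$
The bracket is at most $2\log2$ and tends to zero as $\tau\to\infty$. So if the supremum of the left side is positive, it is attained at a point $x$ where $d\ge c(\theta,R)>0$.

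Let $\mathsf E$ denote the average over $u$ with the weights of the sum defining $\mathcal S_{\Psi^+}(x)$. Write $g'$ for $g'(\nu+\theta+\Psi^+(u))$. Maximality and Lemma 2(a) give
$$G^+(x)\le\nabla\mathcal S_{\Psi^+}(x)=(\mathsf Eg',\mathsf Eu).$$
Both $g'$ and $k$ are nondecreasing in $u$. Jensen's inequality and Chebyshev's association inequality therefore give
$$\omega^+k(m^+)\le\mathsf Eg'\cdot\mathsf Ek\le\mathsf E[g'k]=\partial_t\mathcal S_{\Psi+tk}(x)\big|_{t=1}.$$
Since $d\ge c$, we have $\partial_t^2\mathcal S_{\Psi+tk}(x)\le Ck(1)^2$ for $t\in[0,1]$. Hence
$$f^+(x)\le\mathcal S_\Psi(x)+e+\omega^+k(m^+)\le\mathcal S_{\Psi^+}(x)+e+Ck(1)^2.\qquad∎$$

**Proposition 1 (Boundedly many rounds).** *Suppose that in each of boundedly many rounds a learner chooses $U_r\supset U_{r-1}$ of bounded dimension, without using hints, and reads $\mathbf J\Pi_{U_r}$. Then $f=\mathcal U_{\Phi_{a_r}}$ after round $r$.*

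*Proof.* Split each round into $L$ passes. Each pass scans a basis of the new subspace for time $1/L$ and ends at a checkpoint. The joint limit law of $(a_r,f(x))$ at the end of a round does not depend on $L$, because hints change $f$ only by $o_P(1)$.

*Upper bound.* Initially $f=\mathcal U_0$. Lemmas 2(c) and 3 give $f\le\mathcal S_{\Phi_{a_r}}+e_n+C/L$. Let $L\to\infty$, then $n\to\infty$, then $\theta\to0$.

*Lower bound.* Suppose $f_0\ge\mathcal U_\Psi$ at the start of a round that adds $k$ to $\Psi$. Let $f_j$ and $v_j$ refer to the end of pass $j$. Fix $u\in[0,1]$ and $x=(\nu,\tau)$ with $\nu+2\theta<v_L$.

Let $\bar f_j$ be the average of $f_j$ over translations in $[0,\theta]^2$. It has a Lipschitz gradient $(\bar\omega,\bar m)$. Coordinatewise nondecreasing functions are positively correlated under a product measure (Harris's inequality). Lemma 2(d) and Jensen's inequality thus give
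$$\bar f_j\ge\bar f_{j-1}+\frac{\bar\omega}L\,k(\bar m)\ge\bar f_{j-1}+\frac{\bar\omega}L\big[k(u)+k'(u)(\bar m-u)\big],$$
where $(\bar\omega,\bar m)=\nabla\bar f_{j-1}$.

Define $x_L=x$ and $x_{j-1}=x_j+L^{-1}\big(k(u),\,k'(u)\bar\omega(x_j)\big)$. Since $k(u)\le k(1)$, we have $v_j-\nu_j\ge v_L-\nu$, so the path stays in the domain. Taylor expansion gives
$$\bar f_j(x_j)-u\tau_j\ge\bar f_{j-1}(x_{j-1})-u\tau_{j-1}-C_\theta/L^2.$$
Sum over $j$ and use $\bar f_0\ge f_0\ge\mathcal U_\Psi$:
$$\bar f_L(x)\ge\tau u-\psi(u)+g\big(\nu+k(u)+\Psi(u)\big)-C_\theta/L.$$
Finally, $\bar f_L(x)-f_L(x)=O(\theta)$ by Lemma 2(a). Let $L\to\infty$ and $\theta\to0$, and maximize over $u$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathsf M_\epsilon(a)$ be the largest maximizer of $\epsilon u-\mathcal L_a(u)$ on $[0,1]$. It is the right derivative at $\epsilon$ of the convex function $\mathcal U_{\Phi_a}(0,\cdot)$, so it is nondecreasing in $\epsilon$. It is also nondecreasing in $a$, because $\mathcal L_a-\mathcal L_{a^+}$ is nondecreasing in $u$ by (1).

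Fix $0<\epsilon_0<\epsilon$. The sequence $b_0=0$, $b_{r+1}=\mathsf M_{\epsilon_0}(b_r)$ increases to a limit $b$. By continuity, $b$ maximizes $\epsilon_0u-\mathcal L_b(u)$. It is therefore an $\epsilon_0$-trap, and
$$b\ge\bar a(\epsilon_0)\ge m_\ell .$$
Choose $r_0\ge1$ with $b_{r_0}>b-\zeta$, and numbers $\epsilon_0<\epsilon_1<\dots<\epsilon_{r_0}=\epsilon$.

**The learner.** It generates the path $\mathbf z_{[0,\epsilon]}$ from its pilot by a Brownian bridge, and starts with $U_0=\{0\}$. In round $r$ it does the following.

1. Read $\mathbf J\Pi_{U_r}$.
2. Draw $\tau_r$ uniformly from $[\tilde\epsilon_r,\epsilon_{r+1}]$, where $\tilde\epsilon_r=(\epsilon_r+\epsilon_{r+1})/2$.
3. Compute the posterior mean $\hat{\mathbf s}_r$ given $\mathbf y$, the answers and $\mathbf z_{[0,\tau_r]}$.
4. Set $U_{r+1}=U_r+\operatorname{span}\hat{\mathbf s}_r$.

By Proposition 1 and Lemma 2(a), after round $r$,
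$$m(0,\tilde\epsilon_r)\ge\frac{f(0,\tilde\epsilon_r)-f(0,\epsilon_r)}{\tilde\epsilon_r-\epsilon_r}\ge\mathsf M_{\epsilon_0}(a_r)>0.$$
By monotonicity and Lemma 1, the posterior mean at $\tau_r$ computed *with hints* has at least this overlap.

By the I-MMSE relation, the integral over $\tau$ of the mean squared distance between the posterior means with and without hints is at most twice the information in the hints. This is $o(K)$. Hence
$$a_{r+1}\ge\mathrm{ov}(\hat{\mathbf s}_r)\ge\mathsf M_{\epsilon_0}(a_r)\ge b_{r+1}\tag{9}$$
by induction. The output $\hat{\mathbf s}_{r_0-1}$ proves the first assertion.

**Removing the pilot.** Let $c_1>0$, and reserve $N'=\lfloor\epsilon v_0K/c_1\rfloor$ outputs, with observations $\mathbf y'$. Their linear part is $\sqrt{c_1/K}\,\mathbf A\mathbf s$, where the standard Gaussian matrix $\mathbf A$ can be read with $O(K)$ queries. Given $\mathbf s$ and $\mathbf y'$,
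$$\frac{\mathbf A^{\mathsf T}\mathbf y'}{\|\mathbf y'\|}\sim\mathcal N\Big(\frac{\sqrt{c_1}\,\|\mathbf y'\|}{v_0\sqrt K}\,\mathbf s,\ \ \mathbf I_K-\frac{c_1}{v_0K}\mathbf s\mathbf s^{\mathsf T}\Big).$$
Since $\mathbb E(\|\mathbf y'\|-\sqrt{N'v_0})^2=O(1)$, this law has bounded mean relative entropy with respect to $\mathcal N(\sqrt\epsilon\,\mathbf s,\mathbf I_K)$. Using it in place of the normalized pilot therefore keeps vanishing error probabilities vanishing.

The other outputs are conditionally independent of it, and their load tends to $R$ as $\epsilon\downarrow0$. Since $m_\ell$ is monotone in $R$, it is continuous outside a countable set. ∎

## Appendix D: Proof of Theorem 1

### A. Few Directions See Only a Taylor Polynomial

**Lemma 4.** *Let $Q=o(K^{\ell+1})$. After any transcript, one can reveal $o(K)$ randomly chosen labels so that the following holds. If $U$ is an observed subspace of bounded dimension containing the resulting posterior mean $\hat{\mathbf s}$, and $P$ is an observed projector of rank at most $Q$, then*
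$$\|P(I-\Pi_U)\phi(\mathbf s)\|=o_P(1).$$

*Proof.* Let $B$ be a large integer. Order the labels at random and reveal the first $T$, with $T$ uniform on $\{0,\dots,\lfloor K/\sqrt B\rfloor\}$. Put $\tilde{\mathbf s}=\mathbf s-\hat{\mathbf s}$. We claim that for every observed linear map $A$ of norm at most one,
$$\mathbb E\|A\tilde{\mathbf s}^{\otimes i}\|^2\le C_i\big(B^{-1/4}K^i+B^i\,\mathbb E\operatorname{rank}A\big).\tag{10}$$

Let $h_j$ be the average entropy of the $(j+1)$-st label in the random order, given the transcript and the first $j$ labels. This sequence is nonincreasing and lies in $[0,\log2]$.

Partition the unrevealed coordinates at random into $B$ nearly equal blocks. A union of $i$ blocks has size at most $d=\lceil2iK/B\rceil$. The expected relative entropy of its posterior law from the product of its marginals is at most
$$d\;\mathbb E(h_T-h_{T+d})\le\frac{d^2\sqrt B\log2}K=O(dB^{-1/2}).$$

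Marton's inequality [21] states that a law on $d$ coordinates, at relative entropy $D$ from a product law, can be coupled to it with expected Hamming distance at most $\sqrt{dD/2}$. Here that distance is $O(dB^{-1/4})$.

Decompose $\tilde{\mathbf s}^{\otimes i}$ according to $i$-tuples of blocks. For each tuple of distinct blocks, replace its component by the one formed from the coupled independent labels. Replace the other components by zero. The resulting tensor $X$ satisfies
$$\mathbb E\|X-\tilde{\mathbf s}^{\otimes i}\|^2=O(B^{-1/4}K^i).$$
Each component of $X$ has conditional second-moment matrix at most the identity, because its factors are independent and centered with variance at most one. By Cauchy–Schwarz, that of $X$ is at most $B^i$ times the identity. This proves (10).

Let $B\to\infty$ so slowly that $B^\lambda(Q/K^{\ell+1}+1/K)\to0$. With $i=1$, (10) gives $\|\tilde{\mathbf s}_U\|=o_P(\sqrt K)$. So, up to $o_P(1)$, the vector $(I-\Pi_U)\phi(\mathbf s)$ is a fixed linear combination of the symmetrized tensors
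$$K^{-j/2}\,\hat{\mathbf s}^{\otimes(j-i)}\otimes\tilde{\mathbf s}^{\otimes i},\qquad\ell<i\le j\le\lambda.$$
After applying $P$, each is $o_P(1)$ by (10). ∎

### B. Choosing a Barrier

Let $\epsilon$ be a small continuity point of $\bar a$, and put $a^*=\bar a(\epsilon^*)$ for $\epsilon^*$ slightly larger than $\epsilon$. Then $a^*$ is as close to $m_\ell$ as we wish, and $\mathcal L'(a^*)>\epsilon$.

The function $\mathcal L'-\epsilon$ is analytic at $\bar a(\epsilon)$, so it has constant sign just to the right of that point. For $\epsilon^*$ close enough to $\epsilon$, it follows that $\mathcal L'\ge\epsilon$ on $[\bar a(\epsilon),a^*]$.

Write $\mathcal U^*(\tau)=\mathcal U_{\Phi_{a^*}}(0,\tau)$. Since $a^*$ is an $\epsilon^*$-trap,
$$\mathcal U^*(\epsilon)=\max_{u\le\bar a(\epsilon)}\{\epsilon u-\mathcal L(u)\},\qquad\mathsf M_\epsilon(a^*)<a^*.$$
Hence there is $h>0$ such that, for all small $\kappa>0$,
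$$\mathcal U^*(\epsilon+h)\le\mathcal U^*(\epsilon)+ha^*-3\kappa.\tag{11}$$

We may assume the given learner's pilot has strength $\epsilon$. Before starting it, run the learner of Appendix C and read $\mathbf J\Pi_U$ for its final subspace $U$. Take $\epsilon_0$ close to $\epsilon$ and $r_0$ large. By (9) and Proposition 1,
$$f(0,\epsilon)\ge\mathcal U^*(\epsilon)-\kappa.\tag{12}$$
By Lemma 2(b), this bound persists at all later checkpoints.

These initial rounds also keep $a\le a^*$. Indeed, Lemmas 1 and 2(a) and Proposition 1 give
$$a_{r+1}\le m(0,\epsilon)\le\mathsf M_\epsilon(a_r),$$
and $\mathsf M_\epsilon$ maps $[0,a^*]$ into itself.

### C. Running an Arbitrary Learner

Fix $\delta\le\theta/2$ and an integer $L$. Repeat the following *stage*.

1. Scan the learner's queries until it finishes or the announced $v$ has dropped by $\delta$.
2. Reveal labels as in Lemma 4, and add the resulting posterior mean to $U$, obtaining $U^+$. Place a checkpoint, called the *midpoint*.
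3. Finish any interrupted query, and scan what is needed to determine $\mathbf J\Pi_{U^+}$. Do this in $L$ equal passes, each ending at a checkpoint.

After $\lceil1/\delta\rceil+2$ stages the learner has finished. The total number of scanned directions is $o(K^{\ell+1})$.

Let $P$ project onto the directions scanned in one stage. It is known once the labels in step 2 are revealed, and $P\Pi_U=0$. By Lemma 4, it satisfies the hypothesis of Lemma 2(c) with $k=\Phi_{a^+}-\Phi_a$.

Next apply Lemma 4 to the part of the entire scanned space orthogonal to the range of $\Pi_{U^+}$. This shows that the stage ends with
$$v=v_0-\Phi_{a^+}(1).\tag{13}$$
After pass $j$, therefore, $v\ge v_0-\Phi_a(1)-jk(1)/L-\delta$, as Lemma 3 requires.

Suppose the stage starts with $f\le\mathcal S_{\Phi_a}+e$. At the midpoint, Lemma 2(b) gives $f\le\mathcal S_{\Phi_a}+e+C\delta$. There are two cases.

- If $k(1)\le\sqrt\delta$, apply Lemmas 2(c) and 3 to the whole stage. The error grows by at most $Ck(1)^2\le C\sqrt\delta\,k(1)$.
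- If $k(1)>\sqrt\delta$, start from the midpoint and apply them to each pass. The error grows by at most $C\delta+Ck(1)^2/L\le C(\sqrt\delta+1/L)\,k(1)$.

The numbers $k(1)$ sum to at most one over all stages, and the initial error is $e_n$ by Proposition 1 and (8). Thus at every midpoint
$$f\le\mathcal S_{\Phi_a}+e_n+C(\sqrt\delta+1/L),\tag{14}$$
where $a$ is its value at the start of the stage and $C$ does not depend on $\delta$ or $L$.

Choose $\theta$ small and $n$ large, then $\delta$ small and $L$ large. If $a\le a^*$, then (8) and (14) give
$$f(0,\epsilon+h)\le\mathcal U^*(\epsilon+h)+\kappa$$
at the midpoint. Lemmas 1 and 2(a), together with (11) and (12), now give
$$a^+\le m(0,\epsilon)\le\frac{f(0,\epsilon+h)-f(0,\epsilon)}h<a^*.$$
By induction, this holds in every stage. The learner's output is observed at the last midpoint, so Lemma 1 bounds its overlap by $a^*$. This proves the first assertion.

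For (2), consider the final checkpoint. By (12) and (13),
$$f(0,\epsilon)\ge-\mathcal L(m_\ell)-\kappa,\qquad v\ge v_0-\Phi_{a^*}(1).$$
Insert these bounds in (4), and apply Fatou's lemma to the nonnegative variable $-\log\pi(\mathbf s)$. Since the augmented transcript contains $\mathcal T$,
$$\limsup_{K\to\infty}\frac2KI(\mathbf s;\mathcal T)\le\mathcal L(m_\ell)+g(\Phi_{a^*}(1))+\kappa+\epsilon .$$
Multiplying by $R/2$ and taking $\epsilon$, $a^*-m_\ell$ and $\kappa$ small proves (2). ∎
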